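# Convergence Theorems for a Projection Method under Coupled Dual Conditions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We seek a common solution of finitely many inclusions $0\in A_ix+M_ix$, where $A_i$ is Lipschitz continuous and $M_i$ is maximal monotone. This covers the combination of a variational inequality, a fixed point problem and a zero point problem. None of the problems needs to have a dual (Minty) solution. We assume instead that, at one common solution, the violation of each dual inequality is bounded by a known function of the residuals of all the problems. If these functions satisfy a small-gain condition, a projection method converges strongly. For sums of powers with a sufficiently small coefficient, in infinite dimension, we determine exactly the exponents for which a convergent method exists. We also find the best-iterate rate of each residual and show that it is optimal among deterministic methods. When only the variational inequality lacks monotonicity, we obtain the threshold and the optimal deterministic rate, counted in evaluations of its operator, for every continuous nondecreasing bound.

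**MSC:** 47H10; 47J25; 65K15

**Keywords:** fixed points; variational inequalities; dual solutions; small-gain condition; strong convergence; optimal rates

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. The fixed point set of $S:C\to C$ is written $F(S)$. For a continuous mapping $A:C\to H$, the solution sets of the variational inequality and of its dual are
$$SOL(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$SOL_D(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$

Ye and He [1] showed that $SOL_D(C,A)\ne\emptyset$ can replace monotonicity in a double projection method. The same assumption underlies later results for set-valued operators [2], strong convergence theorems in Hilbert spaces [3], and a polynomial-time method in finite dimension [4]. The weak Minty condition [5] lets the dual inequality fail by $\rho$ times the squared residual of the same problem. Alacaoglu, Kim and Wright [6] obtained the rate $N^{-1/2}$, up to logarithms, whenever $\rho$ is less than the reciprocal of the Lipschitz constant.

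Now let $S$ be nonexpansive, $B:C\to H$ inverse strongly monotone, and $M$ maximal monotone with $D(M)\subset C$. Put
$$\Theta=SOL(C,A)\cap F(S)\cap(B+M)^{-1}(0).\tag{1.1}$$
Gu and Lu [7] approximated a point of $\Theta$ for monotone $A$. Arunchai, Plubtieng and Seangwattana [8, Theorem 3.1] stated strong convergence to $P_\Theta x_1$ for Lipschitz $A$, assuming only that $SOL_D(C,A)$ and $\Theta$ are nonempty.

That statement needs a link between the two sets. Take $C=[0,1]$, $Ax=1-x$, $S\equiv1$, $B=0$, $M=N_C$ and $x_1=1/2$. Then $SOL_D(C,A)=\{0\}$ and $\Theta=\{1\}$, but the first half-space in [8, Algorithm 1] confines all later iterates to $[0,1/2]$. Theorem 3.6 below shows that in infinite dimension no method based on evaluations of $A$ works under these hypotheses. The direct correction is to assume
$$SOL_D(C,A)\cap\Theta\ne\emptyset.\tag{1.2}$$

We go beyond (1.2), and we also drop the nonexpansiveness of $S$ and the monotonicity of $B$. The dual inequality of each problem may fail by an amount controlled by the residuals of the others, and the dependence may be circular.

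- Theorem 3.1 gives strong convergence for any finite number of Lipschitz problems under a small-gain condition.
- Theorems 3.2 and 3.3 treat bounds that are sums of powers with a small coefficient. In infinite dimension, a convergent method exists exactly when all exponents exceed one and every cycle of an explicit weighted graph has weight at least one. The lightest paths in this graph give the optimal deterministic rates.
- Theorems 3.5 and 3.6 keep the assumptions of [8] on $S$, $B$ and $M$. The dual inequality for $A$ may fail by a continuous nondecreasing function $\omega$ of the other two residuals. In infinite dimension the exact threshold is $\liminf_{t\downarrow0}\omega(t)/t=0$, and we find the optimal deterministic rate in evaluations of $A$. Condition (1.2) is the case $\omega=0$.

The algorithms use the Lipschitz constant and the bounding functions. Rates count operator evaluations, not projections or resolvents. For a single problem we do not improve the range of $\rho$ in [6].

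Several tools are borrowed. The shrinking projection scheme is from [9], and the Cauchy argument for it follows [10]. The half-spaces combine Tseng's step [11] with the separation idea of [12], and Algorithm 2 uses the extragradient estimate [13]. Compensating for nonmonotonicity by a constraint residual is related to Rockafellar's elicitable monotonicity [14]. Small-gain and cycle conditions come from the stability theory of networks [15]. The rate lower bounds use the resisting oracle technique of [16].

## 2. Preliminaries

For $i=1,\dots,m$, let $A_i:C\to H$ be $\alpha$-Lipschitz and let $M_i$ be maximal monotone with $D(M_i)\subset C$. Set $\tau=1/(2\alpha)$, $L=5\alpha$, and
$$\Theta=\bigcap_{i=1}^m(A_i+M_i)^{-1}(0),\qquad r_i(y)=\frac1\tau\big\|y-(I+\tau M_i)^{-1}(y-\tau A_iy)\big\|.$$
Each residual $r_i$ is $L$-Lipschitz on $C$, and $\Theta$ is the zero set of $r=(r_1,\dots,r_m)$. If $M_i=0$, then $r_i(y)=\|A_iy\|$. Problem (1.1) corresponds to the three pairs
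$$(A,N_C),\qquad(I-S,N_C),\qquad(B,M).\tag{2.1}$$

**Definition 2.1.** Let $\omega_1,\dots,\omega_m:[0,\infty)^m\to[0,\infty)$ be continuous and nondecreasing in each variable. A point $p\in\Theta$ is a *coupled dual solution* if, for every $i$,
$$\langle w,y-p\rangle\ge-\omega_i(r(y))\qquad\forall y\in D(M_i),\ w\in A_iy+M_iy.\tag{2.2}$$

For the pair $(A,N_C)$, this says that $\langle Ay,y-p\rangle\ge-\omega_1(r(y))$ on $C$. If $A_i$ is monotone, then (2.2) holds at every $p\in\Theta$ with $\omega_i=0$.

**Lemma 2.2** ([17, Chapter II]). *Let $M$ be maximal monotone. Then $\overline{D(M)}$ is convex. For $x\in\overline{D(M)}$ and $f\in H$, put $u(\sigma)=(I+\sigma M)^{-1}(x-\sigma f)$. Then $u(\sigma)\to x$ as $\sigma\downarrow0$, and $\|x-u(\sigma)\|/\sigma$ is nonincreasing in $\sigma>0$.*

These are the standard properties of the resolvent and the Yosida approximation of $M+f$.

**Lemma 2.3** (cf. [9, 10]). *Let $C_1\supset C_2\supset\cdots$ be closed convex sets containing $p$. Let $\|x_0-p\|\le R$ and $x_n=P_{C_n}x_0$. Then $\|x_n-p\|\le R$, $\sum_{n\ge1}\|x_{n+1}-x_n\|^2\le R^2$, and $x_n\to P_{\bigcap C_n}x_0$.*

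*Proof.* For $v\in C_n$ we have $\|v-x_n\|^2\le\|v-x_0\|^2-\|x_n-x_0\|^2$. Taking $v=p$, and then $v=x_k$ with $k>n$, gives both bounds and shows that $\{x_n\}$ is Cauchy. Its limit lies in $\bigcap C_n$ and is no farther from $x_0$ than any point of that set. ∎

The remaining lemmas serve the lower bounds.

**Lemma 2.4.** *If $\dim H=\infty$, there is a mapping $V:[0,\infty)\times H\to H$, Lipschitz in each variable with one constant $\Lambda$, such that $\|V(\phi,z)\|=\max\{\phi,\|z\|\}$, and $V(\phi,z)=z$ when $\|z\|\ge\phi$.*

*Proof.* By [18], there is a Lipschitz retraction of the closed unit ball onto the unit sphere. Extend it by the identity and write the extension as $I+Q$. Then $Q$ is $k$-Lipschitz for some $k$, $\|Qz\|\le2$, and $Qz=0$ for $\|z\|\ge1$. Put $V(\phi,z)=z+\phi Q(z/\phi)$ and $V(0,z)=z$.

Only the Lipschitz property in $\phi$ needs checking. Let $0<\phi'<\phi$. If $\|z\|\ge\phi$, the two values agree. Otherwise their distance is at most
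$$2(\phi-\phi')+k\|z\|(\phi-\phi')/\phi\le(k+2)(\phi-\phi').$$
The case $\phi'=0$ follows from $\|Qz\|\le2$. ∎

A *method* queries an unknown mapping at points $z_1,z_2,\dots$ and gives an output after each answer. Queries and outputs are arbitrary functions of the answers received so far. In a *randomized* method they also depend measurably on a random seed. All other data are known to the method. For our system, one query returns $A_1z,\dots,A_mz$.

**Lemma 2.5.** *Let $\dim H=\infty$. For every randomized method there is a $1$-Lipschitz function $\phi:H\to[0,\infty)$, with a zero in the closed unit ball, such that the outputs converge weakly to a zero of $\phi$ with probability at most $2/3$. In particular, a deterministic method fails on some such $\phi$.*

*Proof.* Let $f_0,f_1,\dots$ be orthonormal and $\delta_j=2^{-j-2}$. We build two finite or infinite chains $\{b_j^+\}$ and $\{b_j^-\}$, with $b_0^\pm=\pm f_0/2$ and $b_{j+1}^\pm=b_j^\pm+\delta_jf_l$, where $l\ge1$ is chosen at each extension. Put
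$$\psi_j^\pm(y)=\big(\|y-b_j^\pm\|^2+\delta_j^2\big)^{1/2}.$$
For fixed $y$, the value $\psi_{j+1}^\pm(y)^2$ tends to $\psi_j^\pm(y)^2+\delta_{j+1}^2$ as $l\to\infty$.

Start with the sign $\sigma_1=+$. At stage $n$, let $\phi_n$ be the minimum of the functions $\psi_j^\pm$ defined so far. Run the method on $\phi_n$ for $n$ queries, and let $\pi_n$ be the probability that its output $x_n$ satisfies $\sigma_n\langle x_n,f_0\rangle>0$. Extend the chain $\sigma_n$ by one point. Take $l$ so large that, with probability at least $1-2^{-n}$, the new function exceeds its predecessor at all $n$ query points. Set $\sigma_{n+1}=-\sigma_n$ if $\pi_n>2/3$, and $\sigma_{n+1}=\sigma_n$ otherwise.

The function $\phi=\inf_n\phi_n$ is $1$-Lipschitz. Its zeros are exactly the limits of the infinite chains, and at least one chain is infinite. The limit of chain $\sigma$ has norm at most $1$ and $f_0$-coordinate $\sigma/2$. The runs on $\phi_k$ and $\phi_{k+1}$ agree for $k$ queries with probability at least $1-2^{-k}$. Hence the runs on $\phi_n$ and $\phi$ agree for $n$ queries with probability at least $1-2^{1-n}$.

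For the run on $\phi$, let $E^\sigma$ be the event that $\sigma\langle x_n,f_0\rangle>0$ for all large $n$. Weak convergence to the limit of chain $\sigma$ implies $E^\sigma$. If $\sigma_n=\sigma$ eventually, only chain $\sigma$ is infinite and $\pi_n\le2/3$ eventually, so $\mathbb P(E^\sigma)\le2/3$. Otherwise, for each $\sigma$ there are infinitely many $n$ with $\sigma_n=-\sigma$ and $\pi_n>2/3$. Then each of $E^+$ and $E^-$ has probability at most $1/3$. ∎

**Lemma 2.6.** *Let $\dim H=\infty$ and $N\ge1$. For every deterministic method there are a unit vector $p$ and a $2$-Lipschitz mapping $G:H\to H$ with*
$$Gp=0,\qquad\langle Gz,z-p\rangle\ge\frac{\|z-p\|^2}{2N}\quad\forall z\in H,$$
*such that the first $N$ queries to $G$ satisfy $\|z_k-p\|\ge1/2$.*

*Proof.* Put $\theta=1-1/(2N)$ and $b=\sqrt{1-\theta^2}$, and fix a unit vector $f_1$. When $z_k$ is queried, choose a unit vector $f_{k+1}$ orthogonal to $f_1,\dots,f_k,z_1,\dots,z_k$, and answer
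$$z_k-\theta\sum_{l\le k}\langle z_k,f_l\rangle f_{l+1}-bf_1.$$
After $N$ queries, continue the orthonormal sequence orthogonally to $z_1,\dots,z_N$. Define
$$Uz=\sum_{l\ge1}\langle z,f_l\rangle f_{l+1},\qquad p=b\sum_{l\ge1}\theta^{l-1}f_l,\qquad Gz=(I-\theta U)(z-p).$$
Since $(I-\theta U)p=bf_1$, the mapping $G$ reproduces the answers. Its stated properties follow from $\|U\|\le1$. Finally, $z_k\perp f_l$ for $l>N$, so $\|z_k-p\|\ge\theta^N\ge1/2$. ∎

With this $p$ we shall use the $4$-Lipschitz cutoff
$$\psi(z)=\min\{1,\max\{0,4\|z-p\|-1\}\}.\tag{2.3}$$
It equals $1$ at the first $N$ queries. Wherever it is nonzero, $\langle Gz,z-p\rangle\ge1/(32N)$.

## 3. Main results

Write $\mathbf 1=(1,\dots,1)$. A pair $(i,t)$ is *admissible* for $s\in[0,\infty)^m$ if
$$0<t<\tau s_i\qquad\text{and}\qquad8\,\omega_i(s+Lt\mathbf 1)<t\,s_i.\tag{3.1}$$
The second inequality ensures that a step of length about $t$ in problem $i$ gains more than (2.2) can lose. Let $\Delta(s)$ be the supremum of $t$ over admissible pairs, with $\Delta(s)=0$ if there are none.

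**Algorithm 1.** Choose $x_0\in H$. Put $C_1=\bigcap_i\overline{D(M_i)}$, $x_1=P_{C_1}x_0$ and $n=1$.

**Step 1.** If $r(x_n)=0$, stop and keep $x_n$ and $C_n$ constant from then on. Otherwise choose $(i,t)$ admissible for $r(x_n)$ with $t\ge\Delta(r(x_n))/2$.

**Step 2.** Take the largest $\sigma\in\{\tau,\tau/2,\tau/4,\dots\}$ for which
$$u_n=(I+\sigma M_i)^{-1}(x_n-\sigma A_ix_n)$$
satisfies $\|x_n-u_n\|\le t$.

**Step 3.** Put $w_n=(x_n-u_n)/\sigma-A_ix_n+A_iu_n$.

**Step 4.** Put $x_{n+1}=P_{C_{n+1}}x_0$, where
$$C_{n+1}=\Big\{v\in C_n:\Big\langle w_n,v-\frac{x_n+u_n}2\Big\rangle\le0\Big\}.$$
Increase $n$ by one and return to Step 1.

Each iteration makes two queries, at $x_n$ and $u_n$.

**Theorem 3.1.** *Let $A_i:C\to H$ be $\alpha$-Lipschitz and $M_i$ maximal monotone with $D(M_i)\subset C$, for $i=1,\dots,m$. Suppose that, for some $R>0$,*

(A) *there is a coupled dual solution $p$ with $\|x_0-p\|\le R$;*

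(B) *(small-gain condition) $\Delta(s)>0$ for every nonzero $s\in[0,LR]^m$.*

*Then Algorithm 1 is well defined, $\{x_n\}$ converges strongly to a point $q\in\Theta$, and*
$$\sum_{n\ge1}\Delta(r(x_n))^2\le(24R)^2.\tag{3.2}$$
*Moreover, $\|q-x_0\|\le\|p-x_0\|$. If $p$ is a point of $\Theta$ nearest to $x_0$, then $q=p$.*

*Proof.* The set $C_1$ is closed and convex and contains $p$. Suppose that $p\in C_n$, and put $s=r(x_n)$. Since $\|x_n-p\|\le R$ and $r(p)=0$, we have $s\in[0,LR]^m$. Assume $s\ne0$. By (B), Step 1 can be carried out.

By Lemma 2.2, the search in Step 2 terminates. The trial $\sigma=\tau$ fails, because it gives the distance $\tau s_i>t$. Put $\ell=\|x_n-u_n\|$. Comparing $\sigma$ with $2\sigma$ and with $\tau$ in Lemma 2.2 gives
$$t/2<\ell\le t,\qquad\ell/\sigma\ge s_i.$$
We have $w_n\in A_iu_n+M_iu_n$. Since $\sigma\alpha\le1/2$,
$$\langle w_n,x_n-u_n\rangle\ge\frac{\ell^2}{2\sigma}\ge\frac{ts_i}4,\qquad\|w_n\|\le\frac{3\ell}{2\sigma}.\tag{3.3}$$
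Also $r(u_n)\le s+Lt\mathbf 1$ in each coordinate. Thus (2.2), (3.1) and (3.3) yield
$$\langle w_n,p-u_n\rangle\le\omega_i(s+Lt\mathbf 1)<\frac{ts_i}8\le\frac12\langle w_n,x_n-u_n\rangle.$$
This means that $p\in C_{n+1}$. By induction, the algorithm is well defined.

From $x_{n+1}\in C_{n+1}$ and (3.3) we get $\langle w_n,x_n-x_{n+1}\rangle\ge\ell^2/(4\sigma)$, and hence
$$\|x_{n+1}-x_n\|\ge\frac\ell6\ge\frac t{12}\ge\frac{\Delta(r(x_n))}{24}.$$
As $\Delta(0)=0$, Lemma 2.3 now gives (3.2) and $x_n\to q=P_{\bigcap C_n}x_0$.

Suppose that $r(q)\ne0$. By (B), some pair $(i,t)$ is admissible for $r(q)$. The inequalities (3.1) are strict and $\omega_i$ is continuous, so this pair is admissible for $r(x_n)$ for all large $n$. This contradicts (3.2). Therefore $q\in\Theta$.

Finally, $p\in\bigcap C_n$ gives $\|q-x_0\|\le\|p-x_0\|$. If $p$ is nearest to $x_0$ in $\Theta$, equality holds, and uniqueness of the projection gives $q=p$. ∎

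If all $\omega_i$ vanish, (B) is automatic. So Theorem 3.1 solves (1.1) under (1.2), and for monotone $A$ the limit is $P_\Theta x_0$.

We next make (B) explicit for powers. Let $E$ be the edge set of a directed graph on $\{1,\dots,m\}$, with loops allowed, and let
$$\omega_i(s)=\lambda\sum_{j:(i,j)\in E}s_j^{\nu_{ij}},\qquad\lambda>0,\quad\nu_{ij}>0.\tag{3.4}$$
Put
$$\mu_i=\min\big(\{2\}\cup\{\nu_{ij}:(i,j)\in E\}\big),\qquad\chi_{ij}=\nu_{ij}\Big(1-\frac1{\mu_i}\Big).$$
The *weight* of a walk is the product of the numbers $\chi_{ij}$ over its edges. A walk of length zero has weight $1$. Consider the conditions

(C) $\nu_{ij}>1$ for every $(i,j)\in E$;

(D) every directed cycle has weight at least $1$.

Under (C) and (D), deleting a cycle from a walk does not increase its weight. So the walks starting at $i$ have a least weight $a_i\in(0,1]$. It satisfies
$$a_i\le\chi_{ij}a_j\quad\text{for }(i,j)\in E,\qquad a_i\le\mu_i-1.\tag{3.5}$$
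The last inequality is clear if $\mu_i=2$. Otherwise, an edge with $\nu_{ij}=\mu_i$ has weight $\mu_i-1$.

**Theorem 3.2.** *In the setting of Theorem 3.1, let the $\omega_i$ be given by (3.4), and assume (A), (C) and (D). There is $\lambda_0\in(0,\infty]$, depending only on $\alpha$, $R$, the graph and the exponents, with the following property. If $\lambda<\lambda_0$, then (B) holds, so Algorithm 1 converges strongly to a point of $\Theta$. For every $N\ge1$ there is $n\le N$ such that*
$$r_i(x_n)\le K_i\Big(\frac{24R}{\sqrt N}\Big)^{a_i},\qquad i=1,\dots,m,\tag{3.6}$$
*where the $K_i$ depend only on the same data and $\lambda$. If the graph has no cycle, one can take $\lambda_0=\infty$.*

*Proof.* Choose numbers $K_i>\max\{LR,1/\tau\}$ such that
$$8\lambda\sum_{j:(i,j)\in E}(K_j+L)^{\nu_{ij}}<K_i\qquad\text{for all }i.\tag{3.7}$$
Any fixed choice works for small $\lambda$. If there is no cycle, then for every $\lambda$ we can choose each $K_i$ after the $K_j$ of its successors.

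Let $0\ne s\in[0,LR]^m$, and put $h=\max_j(s_j/K_j)^{1/a_j}\in(0,1)$. Then $s_j\le K_jh^{a_j}$ for all $j$, with equality for some index $i$. Put $t=h^{a_i/(\mu_i-1)}$. By (3.5) and $\mu_i\le2$,
$$h\le t\le h^{a_i}<\tau s_i.$$
For $(i,j)\in E$, (3.5) gives $h^{a_j\nu_{ij}}\le t^{\mu_i}$, and $\nu_{ij}\ge\mu_i$ gives $t^{\nu_{ij}}\le t^{\mu_i}$. Hence, by (3.7),
$$8\omega_i(s+Lt\mathbf 1)\le8\lambda\sum_{j:(i,j)\in E}(K_j+L)^{\nu_{ij}}\,t^{\mu_i}<K_it^{\mu_i}=ts_i.$$
So $(i,t)$ is admissible and $\Delta(s)\ge h$. This proves (B), together with $s_j\le K_j\Delta(s)^{a_j}$ for all $j$. By (3.2), some $n\le N$ satisfies $\Delta(r(x_n))\le24R/\sqrt N$, and (3.6) follows. ∎

Neither the conditions (C), (D) nor the exponents in (3.6) can be improved.

**Theorem 3.3.** *Let $\dim H=\infty$, $C=H$, $M_i=0$, $x_0=0$ and $R=1$. Fix $\alpha>0$ and functions (3.4) with any $\lambda>0$.*

(i) *Suppose that (C) or (D) fails. For every randomized method there is an $\alpha$-Lipschitz system satisfying (A) on which the outputs converge weakly to a point of $\Theta$ with probability at most $2/3$.*

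(ii) *Suppose that (C) and (D) hold. There is $c>0$ such that, for every $N$ and every deterministic method, some $\alpha$-Lipschitz system satisfying (A) has*
$$r_i(z_k)\ge cN^{-a_i/2}\qquad\text{for all }i\le m,\ k\le N.$$

An output can be counted as one more query, so (ii) also applies to outputs.

*Proof.* Write $H=H'\oplus H''$ as an orthogonal sum of infinite-dimensional subspaces, and $z=z'+z''$. Take $V$ on $H''$ from Lemma 2.4, and put $\kappa=\alpha/(2+2\Lambda)$. All our systems have the form
$$A_iz=\kappa\big[Gz'+V(\phi_i(z'),z'')\big].$$
Here $G:H'\to H'$ is $2$-Lipschitz and $\phi_i:H'\to[0,1]$ is $1$-Lipschitz. They all vanish at a point $p\in H'$ with $\|p\|\le1$, and $\langle Gz',z'-p\rangle\ge0$. Then $A_i$ is $\alpha$-Lipschitz and $p\in\Theta$.

Fix $z$, and write $t=\|z''\|$ and $\phi_i=\phi_i(z')$. Let $\lambda_*$ be the least of $1$ and the numbers $\lambda\kappa^{\nu_{ij}-1}$. Since $r_j(z)\ge\kappa\max\{\phi_j,t\}$,
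$$\omega_i(r(z))\ge\kappa\lambda_*D_i,\qquad\text{where }D_i=\sum_{j:(i,j)\in E}\max\{\phi_j,t\}^{\nu_{ij}}.$$
We claim that the $i$th inequality (2.2) holds at $z$ in each of these cases:

- (a) $\phi_i^2\le\langle Gz',z'-p\rangle$;
- (b) $\phi_i\le\lambda_*$, and $\nu_{ij}\le1$ for some edge $(i,j)$;
- (c) condition (C) holds, and $\phi_i\le\lambda_*\phi_j^{\chi_{ij}}$ for some edge $(i,j)$.

If $t\ge\phi_i$, then $\langle A_iz,z-p\rangle\ge0$. So let $t<\phi_i$. Then
$$\langle A_iz,z-p\rangle\ge\kappa\big[\langle Gz',z'-p\rangle-\phi_it\big].$$
This settles (a). In case (b), $\phi_it\le\lambda_*t^{\nu_{ij}}\le\lambda_*D_i$. In case (c), $\phi_i\le\lambda_*D_i^{1-1/\mu_i}$. We also have $t\le D_i^{1/\mu_i}$: if $\mu_i<2$, then $\mu_i$ is one of the exponents in $D_i$, and if $\mu_i=2$, then $t<\phi_i\le D_i^{1/2}$. Thus again $\phi_it\le\lambda_*D_i$. The claim follows.

(i) Let $\phi:H'\to[0,\infty)$ be $1$-Lipschitz with a zero $p$ in the closed unit ball. Put $G=0$ and $\xi=\xi_0\min\{1,\phi\}$, where $\xi_0\in(0,\lambda_*]$ is a small constant independent of $\phi$.

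If some $\nu_{ij}\le1$, put $\phi_i=\xi$ for this $i$, and let the other functions be zero. Cases (b) and (a) give (A).

Otherwise (C) holds, and some simple cycle, of length $k$, has weight $W<1$. Choose $\gamma_i\ge1$ on its vertices so that $\gamma_i=W^{-1/k}\chi_{ij}\gamma_j$ along its edges. This is possible because these multipliers have product $1$. Put $\phi_i=\xi^{\gamma_i}$ on the cycle and $\phi_i=0$ elsewhere. For small $\xi_0$ these functions are $1$-Lipschitz, and (c) holds on the cycle because $\gamma_i>\chi_{ij}\gamma_j$. Case (a) covers the other vertices.

In both constructions $\Theta=\{z\in H':\phi(z)=0\}$, and a query at $z$ is answered from the single value $\phi(z')$. Apply Lemma 2.5 in $H'$ to the projected queries and outputs.

(ii) Take $G$ and $p$ as in Lemma 2.6 on $H'$, to be specified below, and take $\psi$ from (2.3). Put
$$a=\min_ia_i,\qquad\xi=N^{-1/2}\psi^{1/a},\qquad\phi_i=c_i\xi^{a_i},$$
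with constants $0<c_i\le a/6$. Since $1\le a_i/a\le1/a$, each $\phi_i$ is $1$-Lipschitz.

If $a_i=1$, take $c_i=a/6$. Then $\phi_i^2\le1/(36N)$, and (a) holds by the remark after (2.3).

If $a_i<1$, take a shortest walk of weight $a_i$ from $i$, and let $j$ be its second vertex. Then $a_i=\chi_{ij}a_j$, and $j$ has a strictly shorter walk of weight $a_j$. By induction on this length we can arrange $c_i\le\lambda_*c_j^{\chi_{ij}}$, which gives (c). Thus (A) holds, and the $c_i$ do not depend on $N$.

Run the method with answers computed as if $\psi\equiv1$. This is a deterministic method for querying $G$, and we choose $G$ and $p$ for it by Lemma 2.6. The true $\psi$ equals $1$ at the first $N$ queries, so those answers are correct. At these points $r_i(z_k)\ge\kappa c_iN^{-a_i/2}$. ∎

**Example 3.4.** In (2.1), let $A$, $S$ and $B$ be Lipschitz, with $B$ monotone. Suppose that some $p\in\Theta$ satisfies, for all $y\in C$,
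$$\langle Ay,y-p\rangle\ge-\lambda r_2(y)^{\nu},\qquad\langle y-Sy,y-p\rangle\ge-\lambda r_1(y)^{\bar\nu},$$
where $1<\nu\le2\le\bar\nu$. The two edges have weights $\nu-1$ and $\bar\nu/2$, so (D) reads $(\nu-1)\bar\nu\ge2$. In that case, for small $\lambda$, the rates for $r_1$ and $r_2$ are $N^{-(\nu-1)/2}$ and $N^{-1/2}$.

A simple instance with $\nu=\bar\nu=2$ and $p=0$ is
$$C=\mathbb R^2,\quad A(y_1,y_2)=(y_1,-\lambda y_2),\quad S(y_1,y_2)=((1+\lambda)y_1,0),\quad B=M=0.$$
Here $SOL_D(C,A)=\emptyset$, and $S$ is not quasi-nonexpansive. For $\lambda<1$, both $A$ and $I-S$ are $1$-Lipschitz, while the weak Minty condition for either requires $\rho\ge1/\lambda$. So both lie outside the range of [6].

We now reduce to the setting of [8], where only $A$ lacks monotonicity. Let $\alpha\ge2$ be a common Lipschitz constant in (2.1). Then $r_2(y)=\|y-Sy\|$. Put $\varrho=r_2+r_3$. Given a continuous nondecreasing $\omega:[0,\infty)\to[0,\infty)$, assume that some $p\in\Theta$ satisfies
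$$\langle Ay,y-p\rangle\ge-\omega(\varrho(y))\qquad\forall y\in C.\tag{3.8}$$
Define
$$\varepsilon(N)=\inf_{t>0}\frac{N^{-1}+t^2+\omega(t)}t.$$
This function is positive and nonincreasing, and $\varepsilon(N/4)\le4\varepsilon(N)$.

**Algorithm 2.** On each block $2^k\le n<2^{k+1}$, let $t_n$ be a constant $t>0$ with $(2^{-k}+t^2+\omega(t))/t\le2\varepsilon(2^k)$. Choose $x_0\in H$, and put $C_1=C$, $x_1=P_Cx_0$ and $n=1$.

**Step 1.** Run Algorithm 1 on the last two pairs in (2.1), with zero bounding functions and initial point $x_n-\tau Ax_n$, until an iterate $y_n$ satisfies $\varrho(y_n)\le t_n/2$. Let $Q_n$ be the current set of that run, so that $y_n=P_{Q_n}(x_n-\tau Ax_n)$.

**Step 2.** Put $d_n=y_n-P_C(y_n-\tau Ay_n)$ and $\ell_n=\min\{\|d_n\|,t_n/(4L)\}$. Put $u_n=y_n-\ell_nd_n/\|d_n\|$, with $u_n=y_n$ if $d_n=0$.

**Step 3.** Put $x_{n+1}=P_{C_{n+1}}x_0$, where
$$C_{n+1}=\{v\in C_n\cap Q_n:\langle Au_n,v-u_n\rangle\le\omega(t_n)\}.$$
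Increase $n$ by one and return to Step 1.

Each iteration evaluates $A$ three times.

**Theorem 3.5.** *Let $A:C\to H$ be Lipschitz, $S:C\to C$ nonexpansive, $B:C\to H$ inverse strongly monotone, and $M$ maximal monotone with $D(M)\subset C$. Suppose that $p\in\Theta$ satisfies (3.8), that $\|x_0-p\|\le R$, and that*
$$\liminf_{t\downarrow0}\omega(t)/t=0.\tag{3.9}$$
*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 2 converge strongly to the same point $q\in\Theta$, and*
$$\min_{n\le N}\big(r_1(y_n)+\varrho(y_n)\big)\le K\varepsilon(N),$$
*where $K$ depends only on $\alpha$ and $R$. If $p$ is a point of $\Theta$ nearest to $x_0$, then $q=p$.*

*Proof.* The mappings $I-S$ and $B$ are monotone. By Theorem 3.1 and its proof, Step 1 terminates and $p\in Q_n\subset C$. We have $u_n\in C$ and $\varrho(u_n)\le t_n/2+2L\ell_n\le t_n$. So (3.8) gives $p\in C_n$ for all $n$. Lemma 2.3 applies, and we call the limit $q$.

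Fix $n$, and write $v=x_{n+1}$, $a=\|x_n-y_n\|$, $b=\|v-y_n\|$ and $\ell=\ell_n$. Since $v\in Q_n$,
$$\tau\langle Ax_n,y_n-v\rangle\le\langle y_n-x_n,v-y_n\rangle=\tfrac12\big(\|v-x_n\|^2-a^2-b^2\big).$$
The Lipschitz property gives
$$\tau\langle Au_n-Ax_n,y_n-v\rangle\le\tfrac12(a+\ell)b\le\tfrac14a^2+\tfrac14\ell^2+\tfrac12b^2.$$
The projection inequality for $P_C$ gives $\tau\langle Ay_n,d_n\rangle\ge\|d_n\|^2$. Together with $v\in C_{n+1}$, this yields
$$\tau\langle Au_n,y_n-v\rangle\ge\ell\|d_n\|-\tfrac12\ell^2-\tau\omega(t_n).$$
Combining the three estimates and using $\ell\le\|d_n\|$, we obtain
$$\ell_n\|d_n\|+\|x_n-y_n\|^2\le2\|x_{n+1}-x_n\|^2+4\tau\omega(t_n).\tag{3.10}$$

The $k$th block contains an index $n$ with $\|x_{n+1}-x_n\|^2\le R^22^{-k}$. For this index, (3.10) and the definition of $\ell_n$ give
$$\tau r_1(y_n)=\|d_n\|\le\max\Big\{\frac{t_n}{4L},\ 4L\,\frac{2R^22^{-k}+4\tau\omega(t_n)}{t_n}\Big\}.$$
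By the choice of $t_n$, it follows that $r_1(y_n)+\varrho(y_n)\le K'\varepsilon(2^k)$, where $K'$ depends only on $\alpha$ and $R$. The last complete block in $\{1,\dots,N\}$ has $2^k>N/4$. This proves the rate with $K=4K'$.

By (3.9), $\varepsilon(N)\to0$. Hence $t_n\to0$ and $\omega(t_n)\to0$, and (3.10) gives $y_n\to q$. Along the indices chosen above, all three residuals tend to zero. So $q\in\Theta$. The last assertion follows as in Theorem 3.1. ∎

For $\omega(t)=\lambda t^\nu$ with $1<\nu\le2$ and any $\lambda>0$, the quantity $\varepsilon(N)$ has order $N^{-(\nu-1)/\nu}$. This does not conflict with Theorem 3.3, because only evaluations of $A$ are now counted.

**Theorem 3.6.** *Let $\dim H=\infty$ and let $\omega$ be continuous, nonnegative and nondecreasing. In each part below there are fixed $C,S,B,M$, as in Theorem 3.5 and known to the method, with the stated property.*

(i) *Suppose that (3.9) fails. For every randomized method there is a $1$-Lipschitz $A$, with $SOL_D(C,A)\ne\emptyset$ and with (3.8) valid at some $p\in\Theta$, on which the outputs converge weakly to a point of $\Theta$ with probability at most $2/3$.*

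(ii) *For every $N$ and every deterministic method there is a $1$-Lipschitz $A$, with (3.8) valid at some $p\in\Theta$ of norm $1$, such that*
$$r_1(z_k)+\varrho(z_k)\ge\min\{1,\varepsilon(N)\}/128\qquad\text{for all }k\le N.$$

*Proof.* Fix a unit vector $e$. Write $z=z'+z^0e$ with $z'\in e^\perp$. Put $Sz=z'$, $B=0$ and $M=N_C$. For both choices of $C$ below, $\varrho(z)=|z^0|$ on $C$.

(i) Let $C$ be the closed unit ball. Since (3.9) fails and $\omega$ is nondecreasing, $\omega(t)\ge ct$ on $[0,1]$ for some $c\in(0,1]$. Given a $1$-Lipschitz $\phi:e^\perp\to[0,\infty)$ with a zero $p\in C$, put
$$Az=c\min\{1,\phi(z')\}\,e.$$
Then $-e\in SOL_D(C,A)$. Testing the variational inequality with $-e$ shows that $\Theta=\{z\in C\cap e^\perp:\phi(z)=0\}$. Also $\langle Az,z-p\rangle\ge-c|z^0|\ge-\omega(\varrho(z))$. Now apply Lemma 2.5 in $e^\perp$.

(ii) Let $C=H$ and $\eta=\min\{1,\varepsilon(N)\}/32$. With $G$, $p$ and $\psi$ on $e^\perp$ from Lemma 2.6 and (2.3), put
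$$Az=\tfrac14\big[Gz'+(z^0+\eta\psi(z'))e\big].$$
This mapping is $1$-Lipschitz, and $p\in\Theta$. If $\psi(z')=0$, then $\langle Az,z-p\rangle\ge0$. Otherwise, with $t=|z^0|$, the definition of $\varepsilon(N)$ gives
$$4\langle Az,z-p\rangle\ge\frac1{32N}+t^2-\eta t\ge-\omega(t).$$
So (3.8) holds. Choose $G$ and $p$ for the run with $\psi\equiv1$, as in the proof of Theorem 3.3(ii). Then the first $N$ queries satisfy
$$r_1(z_k)+\varrho(z_k)\ge\tfrac14|z_k^0+\eta|+|z_k^0|\ge\eta/4.\qquad∎$$

The instances in (i) satisfy every hypothesis that [8, Theorem 3.1] places on the problem.

## 4. Conclusions

A common solution of Lipschitz problems can be approximated in norm even when none of them has a dual solution. It is enough that the failures of the dual inequalities at one common solution are bounded by known functions of the residuals that satisfy a small-gain condition. For powers with a small coefficient, conditions (C) and (D) are exact in infinite dimension, and the rates $N^{-a_i/2}$ are optimal among deterministic methods. In the infinite-dimensional setting of [8], the exact condition on the bound in (3.8) is (3.9), and the optimal deterministic rate in evaluations of $A$ is $\varepsilon(N)$. We have not determined the largest admissible coefficient $\lambda$ for graphs with cycles.

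## References

[1] M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015) 141–150.

[2] R.S. Burachik, R. Díaz Millán, A projection algorithm for non-monotone variational inequalities, Set-Valued Var. Anal. 28 (2020) 149–166.

[3] L. Deng, R. Hu, Y. Fang, A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces, arXiv:2006.04022.

[4] I. Anagnostides, G. Farina, T. Sandholm, B.H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[5] J. Diakonikolas, C. Daskalakis, M.I. Jordan, Efficient methods for structured nonconvex-nonconcave min-max optimization, Proc. AISTATS, 2021.

[6] A. Alacaoglu, D. Kim, S.J. Wright, Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity, arXiv:2402.05071.

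[7] F. Gu, J. Lu, Projection methods of iterative solutions in Hilbert spaces, Fixed Point Theory Appl. (2012), Article 162.

[8] A. Arunchai, S. Plubtieng, T. Seangwattana, Convergence theorems by using a projection method without the monotonicity in Hilbert spaces, Thai J. Math. 20 (3) (2022) 1077–1087.

[9] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008) 276–286.

[10] H.H. Bauschke, J. Chen, X. Wang, A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition, arXiv:1211.1639.

[11] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[12] M.V. Solodov, B.F. Svaiter, A hybrid projection-proximal point algorithm, J. Convex Anal. 6 (1999) 59–70.

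[13] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976) 747–756.

[14] R.T. Rockafellar, Progressive decoupling of linkages in optimization and variational inequalities with elicitable convexity or monotonicity, Set-Valued Var. Anal. 27 (2019) 863–893.

[15] S. Dashkovskiy, B.S. Rüffer, F.R. Wirth, An ISS small gain theorem for general networks, Math. Control Signals Systems 19 (2007) 93–122.

[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[18] Y. Benyamini, Y. Sternfeld, Spheres in infinite-dimensional normed spaces are Lipschitz contractible, Proc. Amer. Math. Soc. 88 (1983) 439–445.
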